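\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Straggler Tolerance Limits of\\ Coded Polynomial Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded polynomial aggregation (CPA) recovers a weighted sum of $K$ evaluations of a degree-$d$ polynomial from $C\ge1$ fewer responses than Lagrange coded computing, provided that the set of $S$ stragglers belongs to a suitable prescribed family.
Zhong, Kliewer and Ji showed that a family can be served if enough workers never straggle.
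We ask how many straggler sets CPA can tolerate under the best choice of evaluation points.
Our results concern fixed $d$ and generic complex data points.
When $C<S$ and $S^3=o(C^2K)$, we show that their intersection design can be improved by an asymptotic factor of $\max\{d,2\}$, and by no more.
When $C<S=o(K)$, the optimal probability of recovery under $S$ uniformly random stragglers is $\max\{d,2\}^{1-S+o(S)}$.
For large $K$ and any $S$, this probability is exponentially small in $\min\{S,K\}$, even if only one response is saved.
The construction uses level sets of a rational function.
The converse combines a bound on transcendence degree with random sampling of the workers.
\end{abstract}

\section{Introduction}
In a distributed computation, a master must often finish without the results of slow workers, called \emph{stragglers}.
Polynomial codes \cite{poly}, MatDot codes \cite{matdot} and Lagrange coded computing \cite{lcc} make this possible once the number of responses reaches a recovery threshold.
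For $K$ evaluations of a polynomial of degree $d$, the Lagrange threshold is $d(K-1)+1$.

Some sets of responses suffice below the threshold.
Karpuk and Tajeddine \cite{mp} constructed matrix multiplication codes with this property and studied their probability of success.
Zhong, Kliewer and Ji introduced coded polynomial aggregation (CPA) \cite{cpa0}, in which the master needs only a weighted sum of the $K$ evaluations.
In \cite{cpa} they considered a prescribed \emph{pattern} of non-straggler sets.
For generic data points, they proved that recovery below the threshold is possible whenever these sets have at least $I^*$ workers in common, for an explicit $I^*$.

This design fails as soon as one of $I^*$ designated workers straggles, so it is natural to ask whether other evaluation points tolerate many more straggler sets.
The generic necessity statement in \cite[Cor.~1]{cpa} does not answer this question.
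It excludes a null set of evaluation points, and the feasible evaluation points themselves form a null set.

The question can be phrased as list decoding.
Suppose that there are $N$ workers and $S$ stragglers, and that $C<S$ responses are saved.
The tolerated straggler sets are then the $S$-sets on which a certain word agrees with a Reed--Solomon codeword of dimension $r=S-C$.
The Johnson bound \cite{gs} applies only when $S^2>N(r-1)$.
The list bounds of \cite{bgm} require generic evaluation points, whereas ours are optimized.
The recent polynomial bounds for arbitrary evaluation points over prime fields \cite{bcp,jer} take the gap $C$ to be a constant fraction of $N$.
We allow a gap as small as $C=1$, and rely instead on the genericity of the data points.

Our contributions are the following. They hold in the model of \cite{cpa}, for fixed $d$ and generic data points. We write $\bar d=\max\{d,2\}$.
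\begin{enumerate}
\item For $C<S=o(K)$, we construct evaluation points that tolerate $\bar d-o(1)$ times as many straggler sets as the intersection design.
\item We prove that the factor $\bar d$ is optimal when $C<S$ and $S^3=o(C^2K)$. This covers every such $C$ when $S=o(K^{1/3})$, and every $S=o(K)$ when $C$ is proportional to $S$.
\item We show that the optimal recovery probability under random stragglers is $\bar d^{\,1-S+o(S)}$ whenever $C<S=o(K)$.
\item For large $K$, we show that this probability is exponentially small in $\min\{S,K\}$ for all $C\ge1$ and any number of workers.
\end{enumerate}

The converse has two steps. Genericity limits how many workers are algebraically determined by a small set of workers, while a large pattern forces many to be determined.
Matou\v{s}ek \cite{mat} and Alon, Buci\'c and Sauermann \cite{abs} follow a similar plan, with linear dependence, to count unit distances in typical norms.

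\section{Problem Formulation}
\subsection{CPA with Designed Evaluation Points}
We use the model of \cite{cpa} and write $[N]=\{0,\ldots,N-1\}$.
The master holds complex matrices $\boldsymbol X_k$ and nonzero weights $w_k\in\mathbb C$, for $k\in[K]$.
It wants $\boldsymbol Y=\sum_k w_kF(\boldsymbol X_k)$, where $F$ is a polynomial of degree $d$ applied entrywise.

\subsubsection{Encoding}
Distinct \emph{data points} $\alpha_k\in\mathbb C$ are given.
Let $E$ be the polynomial of degree less than $K$ with $E(\alpha_k)=\boldsymbol X_k$.
The master chooses distinct \emph{evaluation points} $\beta_n\in\mathbb C$, none of them a data point, and sends $E(\beta_n)$ to worker $n\in[N]$.

\subsubsection{Computing}
Worker $n$ returns $F(E(\beta_n))$ unless it belongs to the straggler set $\cZ$, where $|\cZ|=S\ge1$.

\subsubsection{Decoding}
The master interpolates a polynomial $D$ of degree less than $N-S$ through the responses of the non-straggler set $\cN=[N]\setminus\cZ$.
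It outputs $\sum_kw_kD(\alpha_k)$.

We call $\cZ$ \emph{tolerated} if this output equals $\boldsymbol Y$ for all data.
A pattern of non-straggler sets is \emph{feasible} if one choice of evaluation points tolerates all of their complements.

\begin{definition}[Optimal Pattern Size]
Let $G^*$ be the largest number of sets in a feasible pattern, and let $p^*\triangleq G^*/\binom NS$.
Thus $p^*$ is the best probability of exact recovery when $\cZ$ is uniformly random.
\hfill$\diamond$
\end{definition}

The number of responses saved relative to the Lagrange threshold, and the number of workers beyond that threshold, are
\begin{align*}
C&\triangleq d(K-1)+1-(N-S),\\
r&\triangleq N-d(K-1)-1=S-C.
\end{align*}
We assume $C\ge1$ and $K\ge3$.
A statement holds for \emph{generic} data points if it holds outside a proper algebraic variety, which may depend on $K,N,d,S$ and the weights.
The evaluation points are never assumed to be generic.
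Constants in $O(\cdot)$ depend only on $d$, except in Appendix~\ref{app-con}.

\subsection{Intersection Baseline}
Put $\Lambda(f)\triangleq\sum_kw_kf(\alpha_k)$ and $P_{\cN}(z)\triangleq\prod_{n\in\cN}(z-\beta_n)$.
By \cite[Thm.~1]{cpa}, the complement of $\cN$ is tolerated if and only if
\begin{equation}\label{eq-orth}
\Lambda(P_{\cN}f)=0\quad\text{whenever }\deg f<C.
\end{equation}
Define
\[
I^*\triangleq\begin{cases}\lceil K/2\rceil,&d=1,\\ (d-1)(K-1)+1,&d\ge2,\end{cases}
\qquad M\triangleq N-I^*.
\]
By \cite[Thm.~2]{cpa}, for generic data points, a pattern is feasible if its sets share at least $I^*$ workers.
We assume $N-S\ge I^*$; by Lemma~\ref{le-blocks} below, generic data points admit no tolerated set otherwise.
The largest pattern covered by that theorem has
\[
G_\cap\triangleq\binom MS
\]
sets. This is our baseline.

\section{Main Results}
\subsection{Structure of the Tolerated Straggler Sets}
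\begin{definition}[Block]
A \emph{decoding vector} is a vector $\boldsymbol u\in\mathbb C^N$ such that $\Lambda(f)=\sum_nu_nf(\beta_n)$ whenever $\deg f\le d(K-1)$.
A \emph{block} is the zero set $\{n:u_n=0\}$ of a decoding vector.
\hfill$\diamond$
\end{definition}

The next lemma collects standard consequences of interpolation. Its third part is the bound behind the threshold $I^*$ in \cite{cpa0,cpa}.

\begin{lemma}\label{le-blocks}
For every choice of evaluation points, the following hold.
\begin{enumerate}
\item An $S$-set is tolerated if and only if it lies in a block.
\item Distinct blocks share at most $r-1$ workers. In particular, there is at most one block if $r\le0$.
\item If $d\ge2$ or the data points are generic, every block has at most $M$ workers.
\item Suppose $r\ge1$. Let $P\triangleq P_{[N]}$ and
\begin{equation}\label{eq-y}
y_n\triangleq\sum_{k\in[K]}\frac{w_kP(\alpha_k)}{\alpha_k-\beta_n}.
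\end{equation}
The blocks are the sets $\{n:y_n=q(\beta_n)\}$, where $q$ is a polynomial of degree less than $r$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app-blocks}.
\end{IEEEproof}

For $S\le C$ and generic data points, the lemma gives $G^*=G_\cap$.
The case of interest is therefore $S>C$.

A bound valid for every word $(y_n)$ would be too weak here.
For example, take $C=1$, $\beta_n=n$ and the word $n^S-\sigma n^{S-1}$.
It agrees with a polynomial of degree less than $r$ on every $S$-set with sum $\sigma$.
For a suitable $\sigma$, these sets make up at least a $1/(SN)$ fraction of all $S$-sets.
We use the following notion to rule out such arithmetic structure on most of the workers.

\begin{definition}[Pinned Worker]
Let $r\ge1$ and $\cR\subseteq[N]$.
Worker $n$ is \emph{pinned} by $\cR$ if it lies in two distinct blocks, each containing at least $r$ workers of $\cR\setminus\{n\}$.
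The set of pinned workers is denoted by $\Phi(\cR)$.
\hfill$\diamond$
\end{definition}

\begin{lemma}\label{le-pin}
Suppose that $r\ge1$ and that the data points are generic.
For every choice of evaluation points and every $\cR$ with $1\le|\cR|<K/2$,
\[
|\Phi(\cR)|\le M+2|\cR|.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app-pin}.
\end{IEEEproof}

Thus a small set pins hardly more workers than a single block can hold.

\subsection{Bounds on the Optimal Pattern Size}
\begin{theorem}\label{th-upper}
For every $d\ge1$ there are constants $\eta_0,c>0$ with the following property.
If $1\le C<S\le\eta_0K$ and the data points are generic, then, with $\eps\triangleq\sqrt{S/N}$,
\begin{equation}\label{eq-upper}
G^*\le\left(\bar d+c\eps+S(c\eps)^Ce^{cS\eps}\right)G_\cap.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app-upper}.
\end{IEEEproof}

The term $\bar d$ comes from large blocks, which are nearly disjoint and have at most $M\approx N/\bar d$ workers each.
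Small blocks can be far more numerous.
We count their $S$-subsets inside a random sample $\cR$ of workers.
Such a subset either consists of pinned workers, which Lemma~\ref{le-pin} controls, or contains an unpinned worker, which identifies its block.

\begin{theorem}\label{th-lower}
Let $1\le C<S$. If $d\ge2$, then for all distinct data points,
\[
G^*\ge2\binom MS+(d-2)\binom{M-1}S.
\]
If $d=1$, then $G^*\ge\binom MS+\binom{M-1}S$ for generic data points.
In both cases, $G^*\ge\bar d\,(1-S/M)\,G_\cap$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec-con} and Appendix~\ref{app-con}.
\end{IEEEproof}

Together, the two theorems give the following estimates.

\begin{corollary}\label{co-main}
For every $d\ge1$ there is $\eta>0$ such that the following hold for generic data points.
\begin{enumerate}
\item If $1\le C<S$ and $S^3\le\eta C^2K$, then
\[
\frac{G^*}{G_\cap}=\bar d+O\!\left(\sqrt{\frac{S^3}{C^2K}}\right).
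\]
\item If $1\le C<S\le\eta K$, then
\[
p^*=\bar d^{\,1-S}\exp\!\big(O(S\sqrt{S/K})\big).
\]
\item For all $S\ge1$ and $C\ge1$,
\[
p^*\le2^{-\min\{S,\lfloor\eta K\rfloor\}/3}.
\]
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app-cor}.
\end{IEEEproof}

The Lagrange threshold is therefore abrupt.
Suppose that there are $r$ spare workers, with $1\le r=o(K)$, and that responses arrive in random order.
The master always succeeds after $d(K-1)+1$ responses.
One response earlier, the best design succeeds with probability $\bar d^{\,-r+o(r)}$.

\begin{remark}\label{re-generic}
Joint design of the data and evaluation points is raised as a possibility in \cite{cpa}.
For $d\ge2$ and fixed $S>C$, it gives no asymptotic gain: $p^*\to d^{1-S}$ as $K\to\infty$, uniformly over all distinct data points (see the end of Appendix~\ref{app-upper}).
For $d=1$, genericity cannot be dropped.
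If $w_k=1$ and the $\alpha_k$ are the $K$th roots of unity, one worker at $\beta=0$ suffices, so $p^*\ge1-S/N$.
\end{remark}

\begin{remark}
Some restriction on $S$ is needed for the factor $\bar d$, as Section~\ref{sec-ex} shows.
We do not know whether $G^*\sim\bar d\,G_\cap$ throughout the range $C<S=o(K)$.
Where $S^3=o(C^2K)$ fails, Corollary~\ref{co-main} determines the exponent of $p^*$ in this range but not the leading constant.
\end{remark}

\subsection{Explicit Construction when $S>C$}\label{sec-con}
We split $d(K-1)+2$ of the workers into $\bar d$ groups, so that any one whole group may straggle.
The groups are level sets of a rational function, much as the repair groups of Tamo and Barg \cite{tb} are level sets of a polynomial.
We describe the case $d\ge2$ here and treat $d=1$ in Appendix~\ref{app-con}.

\textbf{Construction:}
Let $A(z)\triangleq\prod_k(z-\alpha_k)$.
Take a small $t>0$ and put $\xi_j\triangleq\alpha_0+jt$ for $1\le j\le d-2$.
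Interpolate a polynomial $Q$ of degree less than $K$ with
\begin{equation}\label{eq-Q}
Q(\alpha_k)^{d-1}=\frac{\prod_{j=1}^{d-2}(\alpha_k-\xi_j)}{w_kA'(\alpha_k)},\qquad k\in[K].
\end{equation}
Set $\lambda_j\triangleq Q(\xi_j)/A(\xi_j)$ for $j\le d-2$.
Choose $\lambda_{d-1}$ and $\lambda_d$ of large modulus, distinct from each other and from the other $\lambda_j$.
For $1\le j\le d$, the evaluation points of group $j$ are the roots of
\[
H_j\triangleq A-Q/\lambda_j,
\]
with the root $\xi_j$ omitted when $j\le d-2$.
The remaining $r-1$ workers receive arbitrary distinct unused points that are not data points.

\section{Examples}\label{sec-ex}
Take $d=2$, $K=5$, $S=2$ and $N=10$, one of the settings simulated in \cite{cpa}.
Here $C=r=1$, $I^*=M=5$ and $G_\cap=10$.
The construction gives two groups of five workers and tolerates the $20$ pairs that lie within a group.
By Lemma~\ref{le-blocks}, blocks are disjoint and have at most five workers, so $G^*=20$.

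The non-straggler sets of this pattern have intersection size $I=0$, and their number exceeds $N-S-I+1=9$.
The pattern thus meets the size hypothesis of \cite[Cor.~1]{cpa}, yet it is feasible for all distinct data points.
Hence $I\ge I^*$ is not necessary under that hypothesis when the evaluation points are designed.

Next, let $d=2$ and let $N$ be large.
For $\deg f\le K-2$, \eqref{eq-Q} gives
$\Lambda(H_jf)=-\lambda_j^{-1}\sum_kf(\alpha_k)/A'(\alpha_k)=0$.
So the $K$ roots of each $H_j$ support a decoding vector.
Using $\lfloor N/K\rfloor$ large values $\lambda_j$ gives that many blocks of size $M$, and $G^*\ge\lfloor N/K\rfloor G_\cap$.
The gain is therefore unbounded as $S/K\to\infty$.

\appendices

\section{Proof of Lemma~\ref{le-blocks}}\label{app-blocks}
We begin with two facts about genericity that are used throughout.
Let $\mathbb F\triangleq\mathbb Q(w_0,\ldots,w_{K-1})$.
For fixed parameters, each of our claims is a first-order statement about the data points with coefficients in $\mathbb F$.
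By quantifier elimination over $\mathbb C$, it is a Boolean combination of finitely many polynomial equations over $\mathbb F$.
Its truth value is constant where none of the nonzero polynomials involved vanishes.
Hence, to prove a claim for generic data points, \emph{we may assume that the $\alpha_k$ are algebraically independent over $\mathbb F$}.

Under this assumption, put $\mu_j\triangleq\Lambda(z^j)$. Then $\mu_0\in\mathbb F$, and for each $k$ the numbers
\begin{equation}\label{eq-mu}
\mu_1,\ldots,\mu_{K-1},\alpha_k
\end{equation}
are algebraically independent over $\mathbb F$.
Indeed, their Jacobian with respect to the data points is $\pm\det(jw_l\alpha_l^{j-1})_{1\le j<K,\,l\ne k}\neq0$.

\emph{Part 1.}
If a decoding vector vanishes outside $\cN$, then \eqref{eq-orth} holds, since $\deg(P_{\cN}f)\le d(K-1)$.
Conversely, assume \eqref{eq-orth} and let $\deg g\le d(K-1)$.
Division gives $g=P_{\cN}f+g_0$, where $\deg f<C$ and $g_0$ interpolates $g$ at the points of $\cN$.
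Thus $\Lambda(g)=\Lambda(g_0)$ is a fixed linear combination of the $g(\beta_n)$ with $n\in\cN$.

\emph{Part 2.}
A nontrivial linear relation among evaluations of polynomials of degree at most $d(K-1)$ involves at least $d(K-1)+2=N-r+1$ distinct points.
Apply this to the difference of two decoding vectors.

\emph{Part 3.}
Suppose that a decoding vector has $m$ nonzero entries.
Its defining identity is a nontrivial relation on $K+m$ distinct points.
So $K+m\ge d(K-1)+2$, which is $m\ge I^*$ for $d\ge2$.

For $d=1$, the numbers $\mu_1,\ldots,\mu_{K-1}$ lie in the field generated over $\mathbb F$ by these $m\ge1$ entries and their evaluation points.
The entries sum to $\mu_0\in\mathbb F$, so this field has transcendence degree at most $2m-1$.
Hence $K-1\le2m-1$, that is, $m\ge I^*$.

\emph{Part 4.}
Note that $y_n=\Lambda(P(z)/(z-\beta_n))$. Lagrange interpolation gives
\begin{equation}\label{eq-lag}
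\Lambda(f)=\sum_{n\in[N]}\frac{y_nf(\beta_n)}{P'(\beta_n)}\qquad(\deg f<N).
\end{equation}
It also gives $\sum_ng(\beta_n)/P'(\beta_n)=0$ for $\deg g\le N-2$.
So the vectors $(q(\beta_n)/P'(\beta_n))_n$ with $\deg q<r$ annihilate all polynomials of degree at most $d(K-1)$.
By a dimension count, no other vectors do.
The decoding vectors are therefore those with $u_n=(y_n-q(\beta_n))/P'(\beta_n)$.

\section{Proof of Lemma~\ref{le-pin}}\label{app-pin}
Let $\mathbb L$ be the algebraic closure in $\mathbb C$ of $\mathbb F(\beta_n,y_n:n\in\cR)$.
Its transcendence degree $\tau$ over $\mathbb F$ satisfies $\tau\le2|\cR|<K$.

Let $n$ be pinned, and let $q_1\ne q_2$ be polynomials of degree less than $r$ that define its two blocks.
Each passes through $r$ points $(\beta_m,y_m)$ with $m\in\cR$, so each has coefficients in $\mathbb L$.
Now $\beta_n$ is a root of $q_1-q_2$, and $y_n=q_1(\beta_n)$. Therefore
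\begin{equation}\label{eq-inL}
\beta_n,y_n\in\mathbb L\quad\text{for all }n\in\Phi(\cR).
\end{equation}

\emph{Case $d=1$.}
By \eqref{eq-lag}, the algebraically independent numbers $\mu_1,\ldots,\mu_{K-1}$ lie in $\mathbb F(\beta_n,y_n:n\in[N])$.
With \eqref{eq-inL}, this gives $K-1\le\tau+2(N-|\Phi(\cR)|)$. Hence
\[
|\Phi(\cR)|\le N-\tfrac{K-1}2+|\cR|\le M+1+|\cR|\le M+2|\cR|.
\]

\emph{Case $d\ge2$.}
At least $K-\tau\ge1$ of the data points are algebraically independent over $\mathbb L$.
Extend them to a transcendence basis of $\mathbb C$ over $\mathbb L$.
Partial differentiation with respect to one of them, say $\alpha_l$, extends to a derivation $\partial$ of $\mathbb C$.
It vanishes on $\mathbb L$, it satisfies $\partial\alpha_l=1$, and $\partial\alpha_k\ne0$ for at most $\tau+1$ indices $k$.

Put $v_k\triangleq w_kP(\alpha_k)$, which is nonzero, and define
\[
h(z)\triangleq\sum_{k\in[K]}\left(\frac{\partial v_k}{\alpha_k-z}-\frac{v_k\,\partial\alpha_k}{(\alpha_k-z)^2}\right).
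\]
Applying $\partial$ to \eqref{eq-y} and using \eqref{eq-inL}, we get $h(\beta_n)=0$ for every $n\in\Phi(\cR)$.

The rational function $h$ is nonzero, because it has a double pole at $\alpha_l$.
It has at most $K+\tau+1$ poles, counted with multiplicity, and it vanishes at infinity.
So it has at most $K+\tau$ finite zeros.
Since $M=K-1+r\ge K$, we conclude that $|\Phi(\cR)|\le K+\tau\le M+2|\cR|$.

\section{Proof of Theorem~\ref{th-upper}}\label{app-upper}
Fix the evaluation points, and set
\[
s\triangleq\big\lceil\sqrt{SN}\big\rceil,\qquad\theta\triangleq\frac{M+2s}{N-s}.
\]
We have $2\le S\le\eta_0K$ and $K<N\le dK+S$, so $S/s\le\eps\le\sqrt{\eta_0}$.
For small $\eta_0$ we also have $S<s<K/2$ and $s^2\le2SN$.

Recall that $M=K-1+r$ for $d\ge2$, and $M=\lfloor K/2\rfloor+r$ for $d=1$.
Hence both $M/N$ and $(M-S)/N$ equal $(1+O(\eps^2))/\bar d$.
The ratio $\binom MS/\binom NS$ lies between their $S$th powers. Therefore
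\begin{equation}\label{eq-base}
\theta=\frac{1+O(\eps)}{\bar d},\qquad
\frac{G_\cap}{\binom NS}=\bar d^{\,-S}e^{O(S\eps^2)}.
\end{equation}

By Lemma~\ref{le-blocks}, each tolerated set $\cZ$ lies in a unique block $\cB(\cZ)$.
Call a block \emph{large} if it has more than $2s$ workers, and \emph{small} otherwise.

\emph{Step 1: Large blocks.}
This step is a Johnson-type count.
Consider any collection of at most $\lceil N/s\rceil$ large blocks.
Each of them shares at most $(N/s)S\le s$ workers with the others, and so has more than $s$ workers of its own.
The collection must then have fewer than $N/s$ members.
It follows that there are fewer than $\lceil N/s\rceil$ large blocks in total, and that their sizes $b_i$ satisfy $\sum_i(b_i-s)\le N$.

As $2s<b_i\le M$, we obtain $\sum_ib_i\le2N$ and
\[
\sum_ib_i^2=\sum_ib_i(b_i-s)+s\sum_ib_i\le(M+2s)N.
\]
Since $S\ge2$, we have $\binom{b_i}S\le(b_i/M)^2\binom MS$. Thus
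\begin{equation}\label{eq-large}
\sum_i\binom{b_i}S\le\frac{(M+2s)N}{M^2}\,G_\cap=(\bar d+O(\eps))\,G_\cap.
\end{equation}

\emph{Step 2: A random sample.}
Let $\cT$ be the family of $S$-sets that lie in small blocks.
Choose a uniformly random $s$-set $\cR\subseteq[N]$, and then a uniformly random sequence $n_1,\ldots,n_S$ of distinct elements of $\cR$.
Put $\cZ=\{n_1,\ldots,n_S\}$.
Then $\cZ$ is a uniform $S$-set. Given $\cZ$, the set $\cR\setminus\cZ$ is a uniform $(s-S)$-subset of $[N]\setminus\cZ$.

Define $U\triangleq|\cR\cap\Phi(\cR)|$ and, when $\cZ\in\cT$, define $V\triangleq|\cR\cap\cB(\cZ)|$.
Let $\cE$ be the event
\[
\cZ\in\cT,\qquad U\le(1+1/S)(S+\theta s),\qquad V\le9S.
\]
We bound $\Pr[\cE]$ from below by conditioning on $\cZ$, and from above by conditioning on $\cR$.

\emph{Step 3: Conditioning on $\cZ$.}
Fix $\cZ\in\cT$, and let $n$ be a uniform element of $\cR\setminus\cZ$.
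Given $\cR'=\cR\setminus\{n\}$, the worker $n$ is uniform on $[N]\setminus\cR'$.
By definition, $n\in\Phi(\cR)$ if and only if $n\in\Phi(\cR')$.
By Lemma~\ref{le-pin}, this has probability at most $\theta$.
Hence $\mathbb E[U\mid\cZ]\le S+\theta s$.
Markov's inequality shows that the condition on $U$ holds with probability at least $1/(S+1)\ge1/(2S)$.

The variable $V-S$ is hypergeometric.
Its mean is at most $2s(s-S)/(N-S)\le2s^2/N\le4S$, and its variance is at most its mean.
Chebyshev's inequality gives $\Pr[V>9S\mid\cZ]\le4S/(4S)^2=1/(4S)$. Therefore
\begin{equation}\label{eq-below}
\Pr[\cE]\ge\frac1{4S}\cdot\frac{|\cT|}{\binom NS}.
\end{equation}

\emph{Step 4: Conditioning on $\cR$.}
Fix $\cR$. We may assume that it satisfies the condition on $U$.
We use the following fact. If the first $i$ draws lie in a given $m$-subset of $\cR$, then the next draw does so with probability $(m-i)/(s-i)\le m/s$.

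First consider the outcomes in $\cE$ in which every $n_i$ is pinned.
The probability that $n_1,\ldots,n_r$ are pinned is at most $(U/s)^r\le e(\theta+\eps)^r$.
These $r$ workers lie in at most one block.
For $\cE$ to hold, that block must meet $\cR$ in at most $9S$ workers and contain the remaining $C$ draws.
So these outcomes have probability at most $e(\theta+\eps)^r(9\eps)^C$.

Next consider the outcomes in $\cE$ in which some $n_i$ is not pinned.
The block $\cB(\cZ)$ contains $n_i$ and at least $S-1\ge r$ other workers of $\cR$.
Since $n_i$ is not pinned, no other block has this property.
So $\cB(\cZ)$ is determined by $\cR$ and $n_i$, and the other $S-1$ draws must fall in it.
By symmetry and a union bound over $i$, these outcomes have probability at most $S(9\eps)^{S-1}$.

Combining both estimates with \eqref{eq-below} yields
\begin{equation}\label{eq-small}
\frac{|\cT|}{\binom NS}\le4eS(\theta+\eps)^r(9\eps)^C+4S^2(9\eps)^{S-1}.
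\end{equation}

\emph{Step 5: Conclusion.}
Divide \eqref{eq-small} by $G_\cap/\binom NS$, and use \eqref{eq-base} and $r+C=S$.
The first term becomes at most $4eS(9\bar d\eps)^Ce^{O(S\eps)}$.

For small $\eta_0$ we have $G_\cap/\binom NS\ge(2\bar d)^{-S}$ and $18\bar d\eps\le1/2$.
The second term then becomes at most $8\bar dS^2(18\bar d\eps)^{S-1}$, which is $O(\eps)$ because $S\ge2$.
Adding \eqref{eq-large} proves \eqref{eq-upper} for a sufficiently large $c$.

\emph{The limit in Remark~\ref{re-generic}.}
For $d\ge2$, Step~1 does not use genericity.
Any $S-1$ workers lie in at most one block, so $|\cT|/\binom NS\le2s/(N-S+1)$.
For fixed $S$ this tends to zero.
The limit now follows from \eqref{eq-base}, \eqref{eq-large} and Theorem~\ref{th-lower}.

\section{Proof of Theorem~\ref{th-lower}}\label{app-con}
It suffices to treat $d(K-1)+2$ workers and to split them into $\bar d$ groups, each contained in a block.
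Indeed, the decoding vectors extend by zeros to the other $r-1$ workers.
A group of size $m$ then yields $\binom{m+r-1}S$ tolerated sets.
No set is counted twice, because $r-1<S$.

\emph{Case $d\ge2$.}
We verify the construction of Section~\ref{sec-con}, with the data points and weights fixed.
For small $t>0$, every $Q(\alpha_k)$ is nonzero.
As $t\to0$, the coefficients of $Q$ stay bounded, and $|Q(\alpha_0)|$ is of order $t^{(d-2)/(d-1)}$.
Partial fractions give
\[
\lambda_j=\frac{Q(\alpha_0)}{A'(\alpha_0)\,t}\cdot\frac1j+O(1),\qquad1\le j\le d-2.
\]
The first factor has modulus of order $t^{-1/(d-1)}$.
So for small $t$, all the $\lambda_j$ are distinct and as large as we wish.

Each $H_j$ is then close to $A$, and so has $K$ simple roots.
None is a data point, since $H_j(\alpha_k)=-Q(\alpha_k)/\lambda_j\ne0$.
At the roots of $H_j$ we have $Q/A=\lambda_j$, so the groups are disjoint.
There are $d-2$ groups of size $K-1$ and two of size $K$, for a total of $d(K-1)+2$ workers.

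For these workers, $P=\prod_{j\le d}H_j/\prod_{j\le d-2}(z-\xi_j)$.
With $\kappa\triangleq\prod_{j\le d}(-1/\lambda_j)$, equation \eqref{eq-Q} gives
\[
w_kP(\alpha_k)=\frac{\kappa\,w_kQ(\alpha_k)^d}{\prod_{j\le d-2}(\alpha_k-\xi_j)}=\kappa\,\frac{Q(\alpha_k)}{A'(\alpha_k)}.
\]
By \eqref{eq-y} and partial fractions, $y_n=-\kappa Q(\beta_n)/A(\beta_n)$.
This equals the constant $-\kappa\lambda_j$ on group $j$.
By Lemma~\ref{le-blocks}, each group is a block.
Since $K+r-1=M$, the stated count follows.

\emph{Case $d=1$.}
Put $a\triangleq I^*\ge2$.
We first find distinct $\gamma_1,\ldots,\gamma_a$, none a data point, and nonzero $\omega_1,\ldots,\omega_a$ such that
\begin{equation}\label{eq-gauss}
\Lambda(f)=\sum_{i=1}^a\omega_if(\gamma_i)\qquad(\deg f<K).
\end{equation}
This is the design of \cite{cpa0,cpa}, and we include a short proof of its existence.

On the set where the $\gamma_i$ are distinct and the $\omega_i$ are nonzero, the map $(\omega,\gamma)\mapsto(\sum_i\omega_i\gamma_i^j)_{0\le j<2a}$ has a nonzero confluent Vandermonde Jacobian.
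Its image is therefore open.
As $a\ge2$, the image contains a point with first coordinate $\mu_0$.
Since $2a\ge K$, the system \eqref{eq-gauss} is solvable for a nonempty open set of values of $(\mu_1,\ldots,\mu_{K-1})$.
By quantifier elimination, it is solvable whenever these values are algebraically independent over $\mathbb F$.
By the Nullstellensatz, the solution can be taken algebraic over $\mathbb F(\mu_1,\ldots,\mu_{K-1})$.
The independence of \eqref{eq-mu} then shows that no $\gamma_i$ is a data point.

Let $\Gamma\triangleq\prod_i(z-\gamma_i)$.
Choose a monic multiple $\Gamma_1$ of $\Gamma$ of degree $K+1-a\in\{a,a+1\}$, whose roots are simple and are not data points.
Let $Q$ have degree less than $a$, with $Q(\gamma_i)=1/(\omega_i\Gamma'(\gamma_i))$.
For small $t\ne0$, the polynomial $H\triangleq\Gamma_1+tQ$ has simple roots that avoid all $\alpha_k$ and all $\gamma_i$.
By \eqref{eq-gauss},
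\[
\Lambda(Hf)=t\sum_i\frac{f(\gamma_i)}{\Gamma'(\gamma_i)}=0\qquad(\deg f\le a-2).
\]
Division by $H$, as in Appendix~\ref{app-blocks}, shows that the roots of $H$ support a decoding vector.

The roots of $H$ and the roots of $\Gamma$ thus form two groups, each contained in a block.
Their sizes satisfy $(K+1-a)+(r-1)=M$ and $a+(r-1)\ge M-1$, which gives the stated count.

The last claim of the theorem follows from $\binom{M-1}S=(1-S/M)\binom MS$.

\section{Proof of Corollary~\ref{co-main}}\label{app-cor}
Take $\eta\le\eta_0$ sufficiently small in terms of $d$.

\emph{Part 1.}
Since $C<S$, the hypothesis implies $S\le\eta K$.
Put $\delta\triangleq S\eps/C$, so that $\eps<\delta\le\sqrt{S^3/(C^2K)}\le\sqrt\eta$.
The last term in \eqref{eq-upper} equals
\[
\delta\,ce^{c\delta}\cdot C\,(c\eps e^{c\delta})^{C-1}.
\]
This is $O(\delta)$, because $c\eps e^{c\delta}\le1/2$ for small $\eta$.
In the other direction, Theorem~\ref{th-lower} gives $G^*/G_\cap\ge\bar d-O(\eps^2)$.

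\emph{Part 2.}
As $c\eps\le1$, the factor in \eqref{eq-upper} is at most $\bar d+c\eps+cS\eps e^{cS\eps}\le\bar de^{3cS\eps}$.
With Theorem~\ref{th-lower}, this gives $G^*/G_\cap=\bar de^{O(S\eps)}$.
Now apply \eqref{eq-base} and $\eps\le\sqrt{S/K}$.

\emph{Part 3.}
Let $S'\triangleq\min\{S,\lfloor\eta K\rfloor\}$, which we may assume is positive, and let $N'\triangleq N-S+S'$.
A uniform non-straggler set can be drawn by choosing $N'$ workers uniformly and then removing $S'$ of them uniformly.
By \eqref{eq-orth}, success depends only on the evaluation points of the workers that remain.
So $p^*$ is at most the optimal probability for the system with $N'$ workers and $S'$ stragglers.
That system has the same $C$.

If $S'\le C$, then $N'\le d(K-1)+1\le2I^*$.
By Lemma~\ref{le-blocks} there is at most one block, and it has at most $N'/2$ workers.
The probability is therefore at most $2^{-S'}$.

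If $S'>C$, then $S'\ge2$.
Part~2 bounds the probability by $2^{-S'/2}e^{O(S'\sqrt\eta)}$, which is at most $2^{-S'/3}$ for small $\eta$.

\end{document}
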